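\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\numberwithin{theorem}{section}
\numberwithin{corollary}{section}

\title{\LARGE \bf Realization of Uniformly Damped Impedances of Arbitrary Degree as $RLC$ Networks with Asymptotically Minimal Numbers of Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper is concerned with the exact transformerless realization of an impedance of arbitrary degree $n$. The impedance is assumed to be $\delta$-damped: up to frequency scaling, it equals $F((s+\delta)/(1+\delta s))$, where $F$ is positive real and $0<\delta<1$. For each fixed $\delta$, it is shown that $n+O(1)$ reactive elements suffice, and that there is also a series-parallel realization with $2n+O(\log n)$ elements in total. The implied constants depend only on $\delta$. The corresponding lower bounds are $n$ and, for almost every such impedance, $2n+1$. Moreover, if $\delta$ exceeds an absolute threshold, which does not depend on $n$, then there is a series-parallel realization with exactly $n$ reactive elements.
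\end{abstract}

\section{Introduction}

A positive-real impedance of degree $n$ can be realized with $n$ reactive elements if transformers are allowed \cite{Bru31}. The Bott--Duffin procedure \cite{BD49} avoids transformers, but its element count grows exponentially with $n$. How much of this excess is necessary is a basic question of network synthesis. It also determines the complexity of passive mechanical controllers made of dampers, springs, and inerters \cite{Smi02}.

Apart from networks with only two kinds of elements, the known answers mainly concern low degrees. Minimal realizations are known for networks with two reactive elements \cite{JS11,JS12} and for series-parallel networks with three \cite{Hug20}. Some excess is unavoidable: a biquadratic minimum function needs six reactive elements in a series-parallel network \cite{HS14}, and almost always five in a general network \cite{Hug17}.

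Wang, Chen, Li, and Chen \cite{WCLC18,WCLC18s} investigated the case $n=2$ of
\begin{equation}\label{eq:family}
Z(s)=k\frac{(s+z)^n}{(s+p)^n},\qquad k,z,p>0,\quad p\neq z
\end{equation}
(see also \cite{WC21}). They showed that five elements suffice when $1/3<p/z<3$. Nearer to the limits $p/z=3\pm2\sqrt2$ of positive realness, they found seven-element realizations with four or five reactive elements.

Their parameter $p/z$ can be read as an amount of damping. Up to scaling, each impedance strictly between the two limits is obtained from a limiting one by the substitution $s\mapsto(s+\delta)/(1+\delta s)$. In this family, therefore, the excess disappears once $\delta$ is large enough. This raises the question of whether damping alone controls the excess for \emph{all} positive-real functions, however large the degree.

This paper answers the question affirmatively. For impedances obtained by the above substitution with a fixed $\delta\in(0,1)$, the excess of reactive elements is bounded independently of $n$, and series-parallel networks attain the generic minimum of $2n+1$ elements up to $O(\log n)$. Above an absolute threshold for $\delta$, series-parallel networks need no excess reactive element at all. No bound of the form $n+o(n)$ appears to have been known for this class.

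The construction starts from the classical practice of distributing a constant among partial fractions so that each becomes realizable \cite{Gui57}. The constant required is proportional to the sum of the moduli of the residues, for which the available bound grows with $n$. The main step is to estimate whole groups of poles instead. For a suitable value of one extracted resistor, the sum of the partial fractions in each small square has a bound that does not involve the number of poles. Each group is then inverted and divided again.

Several tools are borrowed. The damping substitution is a form of Darlington's predistortion \cite{Dar39}. Cutting a function along a grid and matching Laurent coefficients is familiar from rational approximation \cite{Vit67} and multipole methods \cite{GR87}. The bound for a group uses the classical weak-type inequality for Cauchy sums \cite{Loo46}, and the length estimate follows the integral-geometric method of \cite{WT94}. Auxiliary poles that cancel between subnetworks occur in \cite{BD49} and throughout \cite{WCLC18s}.

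\section{Preliminaries of Passive Network Synthesis}

A real-rational function is \textit{positive real} if it is analytic with nonnegative real part for $\Re(s)>0$. Its \textit{degree} is its McMillan degree. All realizations below are two-terminal networks of resistors, inductors, and capacitors with positive values. Inductors and capacitors are the \textit{reactive elements}. The following facts will be used.
\begin{enumerate}
\item A realization of a function of degree $n$ contains at least $n$ reactive elements \cite{AV73}. The functions realizable with at most $2n$ elements form a null set in the $(2n+1)$-dimensional space of real-rational functions of degree $n$, by a dimension count \cite{HMS19}.
\item Any nonzero positive-real function has a series-parallel realization whose number of elements is bounded in terms of its degree (the \textit{Bott--Duffin theorem} \cite{BD49}).
\item Suppose that a network with impedance $Z(s)$ is formed from single elements and five-element bridges by series and parallel connections. Then, $1/Z(s)$ and $Z(1/s)$ are realized by its \textit{dual} and its \textit{frequency inverse}, respectively \cite[Section~III]{WCLC18s}. These are networks of the same kind, with the same numbers of resistors, reactive elements, and bridges. Positive scalings of the impedance and of the frequency also preserve these numbers.
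\end{enumerate}
A network is said to be \textit{built from} given subnetworks if it is obtained from them, each used once, by series connections, parallel connections, and taking duals.

\section{Definition of Damped Impedances}

Let $0<\delta<1$. A nonconstant impedance is called \textit{$\delta$-damped} if
\begin{equation}\label{eq:damped}
Z(s)=F\left(\frac{s+\delta\omega_0}{\omega_0+\delta s}\right)
\end{equation}
for some positive-real $F$ and some $\omega_0>0$. By frequency scaling, it is assumed that $\omega_0=1$. Since
\[
\frac{s+\delta}{1+\delta s}=\delta+\frac{(1-\delta^2)s}{1+\delta s},
\]
the substitution adds uniform series and parallel losses to the reactive elements of any passive network realizing $F$, which may contain transformers. It preserves the degree.

Introduce
\[
u=\frac{1+s}{1-s},\qquad r=\frac{1-\delta}{1+\delta}.
\]
The right half-plane becomes $|u|>1$, the point $s=1$ becomes $u=\infty$, and the substitution becomes $u\mapsto u/r$. Unless stated otherwise, functions are regarded as functions of $u$, and exterior regions include $\infty$.

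Let $\mathcal P_r$ be the class of real-rational functions that are analytic with positive real part in $|u|>r$. Its nonconstant members are exactly the $\delta$-damped impedances with $\omega_0=1$. For each $n$, they include a nonempty open set of functions of degree $n$. By compactness, a nonconstant impedance that is analytic with positive real part in the closed right half-plane, including $s=\infty$, is $\delta$-damped for some $\delta>0$.

If $Z\in\mathcal P_r$ is scaled to equal $1$ at $u=\infty$, then the Schwarz lemma gives $|(Z-1)/(Z+1)|\le r/|u|$. Hence, for $|u|>r$,
\begin{equation}\label{eq:schwarz}
|Z-1|\le\frac{2r}{|u|-r},\qquad
\frac{|u|-r}{|u|+r}\le\Re Z\le|Z|\le\frac{|u|+r}{|u|-r}.
\end{equation}

\section{Realizability with Minimal and Nearly Minimal Numbers of Elements}

\begin{theorem}\label{th:exact}
There are absolute constants $\delta_0<1$ and $C$ such that any $\delta$-damped impedance of degree $n$ with $\delta\ge\delta_0$ is realizable as a series-parallel network containing exactly $n$ reactive elements and at most $n+Cn^{24/25}$ resistors.
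\end{theorem}

\begin{theorem}\label{th:bounded}
For each $\delta\in(0,1)$, there is a constant $C_\delta$ such that any $\delta$-damped impedance of degree $n$ is realizable with at most $n+C_\delta$ reactive elements and at most $3n/2+C_\delta n^{24/25}$ resistors. The network is built from single elements and five-element bridges, each bridge containing two reactive elements.
\end{theorem}

\begin{theorem}\label{th:sp}
For each $\delta\in(0,1)$, there is a constant $C_\delta$ such that any $\delta$-damped impedance of degree $n\ge2$ is realizable as a series-parallel network containing at most $n+C_\delta\log n$ reactive elements and at most $n+C_\delta\log n$ resistors.
\end{theorem}

The proofs are given in Sections~\ref{sec:proof12} and \ref{sec:proof3}. For the family \eqref{eq:family}, the damping hypothesis follows from a bound on the phase.

\begin{corollary}\label{cor:family}
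Let $Z(s)$ be as in \eqref{eq:family}, and let $\varphi=n\arcsin(|p-z|/(p+z))$ be its maximal phase shift. If $\varphi\le\varphi_0<\pi/2$, then Theorems~\ref{th:bounded} and \ref{th:sp} apply with constants depending only on $\varphi_0$. If $\varphi$ is below a positive absolute constant, then Theorem~\ref{th:exact} applies.
\end{corollary}
\begin{proof}
After the frequency is scaled so that $zp=1$, $Z$ is a positive multiple of $((u-q)/(u+q))^n$, where $q=(\sqrt p-\sqrt z)/(\sqrt p+\sqrt z)$. Its maximal phase shift on a circle $|u|=R>|q|$ is $2n\arctan(|q|/R)$, which equals $\varphi$ for $R=1$. Let $r=2\varphi_0/\pi$. By concavity, $2n\arctan(|q|/r)\le\varphi/r\le\pi/2$. Therefore, $|q|\le r$ and $Z\in\mathcal P_r$.
\end{proof}

A threshold is necessary in Theorem~\ref{th:exact}. For $n=2$ and $q=\frac23\tan(\pi/8)$, the above impedance is $1/5$-damped and $p>3z$. One has $Z(0)<Z(\infty)$ in the variable $s$, and
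\[
\Re Z(j\omega)=Z(0)\left(1-\frac{(p-z)(p-3z)}{z^2p^2}\,\omega^2+O(\omega^4)\right).
\]
Thus, the minimum of the real part is attained at neither $\omega=0$ nor $\omega=\infty$. The same holds for $1/Z(s)$, which is proportional to $Z(zp/s)$. Such an impedance is called nonregular, and it has no two-reactive series-parallel realization \cite{JS11}. Hence, $\delta_0>1/5$.

The constants obtained below are very large, and the value obtained for $\delta_0$ is very close to one. The content of the theorems is that they do not depend on $n$. Minimum functions are not damped and are not covered. The best threshold, and whether the logarithm in Theorem~\ref{th:sp} can be removed, are not determined here.

\section{Some Basic Lemmas}

For $|\lambda|<1$ and $b\ne0$, the \textit{pole term} with data $(\lambda,b)$ is
\[
G=\frac{b}{u-\lambda}\quad(\lambda,b\text{ real}),\qquad
G=\frac{b}{u-\lambda}+\frac{\bar b}{u-\bar\lambda}\quad(\lambda\text{ nonreal}).
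\]
A \textit{cell} for $G$ is a network with exactly $\deg G$ reactive elements whose impedance is $\kappa+G$ for a constant $\kappa$. This constant is the value of the impedance at $s=1$, so it is positive.

Write the poles of $G$ in the $s$-plane as $-\omega e^{\pm j\psi}$, where $\omega>0$ and $0\le\psi<\pi/2$, and let $\zeta=\cos\psi$ and $\sigma=s/\omega$. For nonreal $\lambda$, let $\Delta=\sigma^2+2\zeta\sigma+1$ and $\sigma_0=-e^{-j\psi}$, and define
\[
\nu\left(\frac{\alpha+\beta\sigma+\gamma\sigma^2}{\Delta}\right)=\alpha\bar\sigma_0+\beta+\gamma\sigma_0,\qquad \alpha,\beta,\gamma\in\mathbb R.
\]
This is $2j\sin\psi/\sigma_0$ times the residue at $\sigma_0$. Thus, $\nu$ is real-linear and vanishes exactly on the constants. The substitution $\sigma\mapsto1/\sigma$ conjugates it. Since $|d\sigma/du|=2/|1-\lambda^2|$ at the poles, one obtains
\begin{equation}\label{eq:nu}
|\nu(G)|=\frac{4|b|\sin\psi}{|1-\lambda^2|}.
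\end{equation}

A pair $(\lambda,b)$, with $|\lambda|<1$ and $b\in\mathbb C\setminus\{0\}$, is called \textit{admissible} if $\psi<\pi/6$, or if $\lambda$ is nonreal and $|\Re\nu(G)|>|\nu(G)|\sin\psi$. The admissible pairs form an open set, which is invariant under conjugation and under nonzero real scaling of $b$. Every pair with $|\lambda|\le1/4$ is admissible, because then $\psi\le2\arcsin(1/4)<\pi/6$.

\begin{lemma}\label{lem:cell}
For each $r_*<1$, there is a constant $K\geq1$ such that any pole term with $|\lambda|\le r_*$ has a cell with $\kappa\le K|b|$. If $(\lambda,b)$ is admissible, then the cell is series-parallel with at most $\deg G$ resistors. Otherwise, it is either of this kind or a five-element bridge.
\end{lemma}
\begin{proof}
For real $\lambda$, $G$ differs by a constant from $\beta/(\sigma+1)$ or $\beta\sigma/(\sigma+1)$, where $\beta=2|b|/(1-\lambda^2)$. Each is the impedance of a resistor in parallel with a reactive element, and $\kappa\le\beta$.

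Let $\lambda$ be nonreal. For $0\le x<2\zeta$, put $y=2\zeta-x$ and $V=\sigma+(1-xy)/(\sigma+x)$. Since $xy\le\zeta^2<1$, $V$ is realizable with two reactive elements and at most one resistor. Therefore, each of
\begin{equation}\label{eq:cells}
T_x:=\frac{\sigma+x}{\Delta}=\frac1{y+V},\qquad
\frac1y-T_x=\frac1{y+y^2/V}
\end{equation}
has a two-reactive series-parallel realization with at most two resistors. Both are at most $1/y$ for $\sigma>0$.

One has $\nu(T_x)=1-xe^{j\psi}$, whose modulus is at least $\sin\psi$. Its argument decreases from $0$ at $x=0$ to $\psi-\pi/2$ at $x=\zeta$. Hence, the functions \eqref{eq:cells} with $0\le x\le\zeta$ and their frequency inverses give all directions of $\nu$ with $|\Re\nu|\ge|\nu|\sin\psi$. If $\psi<\pi/6$, then $x$ can be increased to $1/\zeta$, where the argument is $-\pi/2$, and all directions are obtained. In both cases, $y\ge2\zeta/3$.

For the remaining directions, consider the bridge with terminals $A,A'$, internal vertices $1,2$, and branch impedances
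\[
A1:\ \sigma,\qquad A2:\ \zeta,\qquad 12:\ \frac{\sin^2\psi}{\sigma},\qquad 1A':\ (1-\theta)R,\qquad 2A':\ \theta R,
\]
where $R=\sin^2\psi/\zeta$ and $0<\theta<1$. (Two-reactive five-element bridges are classified in \cite{JS11}.) By nodal analysis, its impedance is
\[
B_\theta=\theta(1-\theta)R+\theta^2\sigma+(1-\theta)^2\zeta-\bigl(\theta\sigma-(1-\theta)\zeta\bigr)^2T_\zeta .
\]
This function is finite at $\sigma=\infty$, and
\[
\nu(B_\theta)=-(\zeta-j\theta\sin\psi)^2\,\nu(T_\zeta).
\]
Thus, $|\nu(B_\theta)|\ge\zeta^2\sin\psi$, and the argument runs through $(\pi/2-\psi,\pi/2+\psi)$. Together with frequency inversion, this gives all the remaining directions. For $\sigma>0$, deleting branches cannot decrease the impedance, so $B_\theta\le\zeta+\theta R\le1/\zeta$.

In every case, one has found an impedance $B$ such that $\nu(G)/\nu(B)>0$, $|\nu(B)|\ge\zeta^2\sin\psi$, and $B\le3/(2\zeta)$ for $\sigma>0$. Scaling $B$ by $\nu(G)/\nu(B)$ gives a cell for $G$. By \eqref{eq:nu},
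\[
\kappa\le\frac{6|b|}{\zeta^3|1-\lambda^2|},
\]
and the denominator is bounded away from zero for $|\lambda|\le r_*$.
\end{proof}

The next lemma is a form of the classical weak-type inequality (cf.\ \cite{Loo46}). A proof is included because the poles may be complex. Lebesgue measure on $\mathbb R$ is denoted by $|\cdot|$.

\begin{lemma}\label{lem:weak}
Let $f(c)=\sum_i\alpha_i/(w_i-c)$ be a finite sum with $\alpha_i,w_i\in\mathbb C$. Then, for any $\tau>0$,
\[
|\{c\in\mathbb R:|f(c)|>\tau\}|\le\frac{72}{\tau}\sum_i|\alpha_i|.
\]
\end{lemma}
\begin{proof}
First, assume that $\alpha_i>0$ and $\Im w_i\le0$ for all $i$, and let $\alpha=\sum_i\alpha_i$. Then, $\Im f\ge0$ in the closed upper half-plane. Hence, $H=f/(f+j\tau)$ has no pole there, and $H=j\alpha/(\tau c)+O(c^{-2})$ at infinity. Integration around a large half-disk gives $\int_{\mathbb R}\Re H\,dc=\pi\alpha/\tau$. Moreover,
\[
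\Re H=\frac{|f|^2+\tau\Im f}{|f|^2+2\tau\Im f+\tau^2}
\]
is nonnegative, and is at least $1/2$ where $|f|\ge\tau$. The measure in question is therefore at most $2\pi\alpha/\tau$. By conjugation, the same holds if $\Im w_i\ge0$ for all $i$.

A general $f$ is a combination, with coefficients $\pm1$ and $\pm j$, of eight sums of these two types, whose total weight is at most $\sqrt2\sum_i|\alpha_i|$. Applying the bound to each with $\tau/8$ proves the lemma, since $16\sqrt2\pi<72$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $g$ be a nonconstant real-rational function, $E\subset\mathbb C$ a nonempty bounded set, $I$ a bounded real interval of positive length, and $\rho>0$. There are $\ell\in[\rho/8,\rho/4]$ and $c\in I$ with the following property.

Consider the closed squares $Q$ of side $\ell$, parallel to the axes and with centers $a_Q\in\ell(\mathbb Z+j\mathbb Z)$, that meet $E$. Let $J$ be their number and $\Lambda=150J/|I|$. Then, $Y=1/(c+g)$ has no pole on their boundaries, and the sum $Y_Q$ of its principal parts in $Q$ satisfies
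\begin{equation}\label{eq:laurent}
Y_Q(u)=\sum_{k\ge0}\frac{A_{Q,k}}{(u-a_Q)^{k+1}}\quad(|u-a_Q|\ge\rho),\qquad
|A_{Q,k}|\le\frac{\Lambda\rho}{4}\left(\frac\rho2\right)^k.
\end{equation}
\end{lemma}
\begin{proof}
The real algebraic curve $\Im g=0$ contains only finitely many lines. Choose $\ell$ so that none of them is a line of the grid. Then, $g$ takes only finitely many real values on the boundaries of the $J$ squares. For all but finitely many real $c$, therefore, $c+g$ has no zero there, and
\[
A_{Q,k}(c)=\frac1{2\pi j}\oint_{\partial Q}\frac{(t-a_Q)^k}{c+g(t)}\,dt.
\]
As functions of $c$, the Riemann sums of this integral have the form in Lemma~\ref{lem:weak}, with
\[
\sum_i|\alpha_i|\le\frac{4\ell}{2\pi}\left(\frac{\ell}{\sqrt2}\right)^k\le\ell^{k+1}.
\]
(A sample point at a pole of $g$ contributes zero.) By Lemma~\ref{lem:weak} and Fatou's lemma, the set where $|A_{Q,k}(c)|>\Lambda\ell(2\ell)^k$ has measure at most $72\cdot2^{-k}/\Lambda$. The union over all $Q$ and $k$ has measure at most $144J/\Lambda<|I|$. Any remaining $c\in I$ satisfies \eqref{eq:laurent}, because $\ell\le\rho/4$.
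\end{proof}

Note that the degree of $g$ does not appear in \eqref{eq:laurent}.

\section{Lemmas of Cluster Realizations for the Proofs of Theorems~\ref{th:exact} and \ref{th:bounded}}

Throughout this section, $r_*<1$ is fixed, $K$ is the constant of Lemma~\ref{lem:cell}, and all cells are those of that lemma for poles in $|u|\le r_*$. Let $d_a(u)=\min\{|u-a|,|u-\bar a|\}$. For $0<\rho<1$ and $M>0$, a real-rational function $g$ is called an \textit{$(a,\rho,M)$-cluster} if
\[
|g(u)|\le\frac{M}{d_a(u)}\qquad\text{whenever }d_a(u)\ge\rho.
\]
In particular, $g(\infty)=0$.

Suppose that the set $E$ in Lemma~\ref{lem:split} is symmetric about the real axis. Put $g_Q=Y_Q$ if $a_Q$ is real, and $g_Q=Y_Q+Y_{\bar Q}$ if $\Im a_Q>0$, where $\bar Q$ is the mirror image of $Q$. Sums of the $g_Q$ are taken over these squares. Summing \eqref{eq:laurent} shows that $g_Q$ is an $(a_Q,\rho,\Lambda\rho)$-cluster. More generally, deleting the terms with $k<N$ from its one or two series leaves an $(a_Q,\rho,2^{-N}\Lambda\rho)$-cluster.

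\begin{lemma}\label{lem:low}
Let $g$ be an $(a,\rho,M)$-cluster of degree $m$, where $|a|+\rho^{1/2}\le r_*$ and
\begin{equation}\label{eq:low}
8\pi Km\rho^{1/2}\le1.
\end{equation}
Then, $2M\rho^{-1/2}+g$ is realizable as a network built from cells of total degree $m$ and at most two further resistors.
\end{lemma}
\begin{proof}
The case $m=0$ is trivial. Otherwise, let $c_0=M\rho^{-1/2}$ and $c\in[c_0,2c_0]$. Since $|g|<c_0$ for $d_a>\rho^{1/2}$, the $m$ zeros $\lambda_i$ of $c+g$ lie in the two disks $d_a\le\rho^{1/2}$. Except for finitely many $c$, they are simple, and the residues of $1/(c+g)$ are $b_i=1/g'(\lambda_i)=-d\lambda_i/dc$.

It follows that $\int_{c_0}^{2c_0}\sum_i|b_i|\,dc$ is the length of $g^{-1}([-2c_0,-c_0])$. This set lies on the curve $\Im g=0$, which almost every line meets in at most $2m$ points. By Crofton's formula, the length of this curve in a disk of radius $\rho^{1/2}$ is at most $2\pi m\rho^{1/2}$. Hence, for some $c$ with simple zeros,
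\[
K\sum_i|b_i|\le\frac{4\pi Km\rho^{1/2}}{c_0}\le\frac1{2c_0}\le\frac1c.
\]
The function $1/(c+g)$ is the sum of $1/c$ and its pole terms. By Lemma~\ref{lem:cell}, it is realized by cells in series with at most one resistor. The dual network, in series with the resistance $2c_0-c$, realizes $2c_0+g$.
\end{proof}

\begin{lemma}\label{lem:outer}
Let $g$ be an $(a,\rho,M)$-cluster and $c\ge M\rho^{-1/2}$. If $\rho$ is below a positive absolute constant, then $c+g$ has at most $20$ zeros, counted with multiplicity, in $d_a\ge\rho^{19/20}$.
\end{lemma}
\begin{proof}
Assume that $R:=\rho^{19/20}\ge2\rho$, and let $t_1,\ldots,t_k$ be these zeros. The list is invariant under conjugation. Therefore,
\[
\Phi(u)=(c+g(u))^2\prod_{i=1}^k\frac{(u-a)(u-\bar a)}{(u-t_i)(u-\bar t_i)}
\]
is analytic in $d_a\ge\rho$, and $\Phi(\infty)=c^2$.

Consider a point with $d_a(u)=\rho$, where by symmetry $|u-a|=\rho$. Both $|a-t_i|$ and $|a-\bar t_i|$ are at least $R$. If $R_i$ is the larger of them, then $|a-\bar a|\le2R_i$. Hence,
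\[
|u-a||u-\bar a|\le3\rho R_i,\qquad |u-t_i||u-\bar t_i|\ge RR_i/4.
\]
Also, $|c+g(u)|\le c+M/\rho\le2c\rho^{-1/2}$. The maximum principle yields $1\le4\rho^{-1}(12\rho^{1/20})^k$. For sufficiently small $\rho$, this excludes every $k\ge21$.
\end{proof}

The following lemma removes the restriction \eqref{eq:low} on the degree.

\begin{lemma}\label{lem:core}
There are constants $\rho_0>0$ and $C$, depending only on $r_*$, with the following property. Let $g$ be an $(a,\rho,M)$-cluster of any degree $m$, where $\rho\le\rho_0$ and $|a|+\rho^{1/5}\le r_*$. Then, $2M\rho^{-1/2}+g$ is realizable as a network built from cells of total degree $m$ and at most $C(1+m^{24/25})$ further resistors.
\end{lemma}
\begin{proof}
The inequalities below hold when $\rho_0$ is sufficiently small in terms of $K$ alone. Write $\rho_{(d)}=\rho^{(21/20)^d}$. The network is constructed by induction on the least $d\ge0$ for which $8\pi Km\rho_{(d)}^{1/2}\le1$, and its resistors are counted afterwards. If $d=0$, then Lemma~\ref{lem:low} applies. Otherwise, let
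\[
c_0=M\rho^{-1/2},\qquad R=\rho^{19/20},\qquad \rho'=\rho^{21/20}.
\]

\textit{Decomposition.} Apply Lemma~\ref{lem:split} with $E=\{d_a\le R\}$, $I=[c_0,2c_0]$, and radius $\rho'$. The number of squares satisfies
\[
J\le2(16R/\rho'+2)^2\le648\rho^{-1/5}\le\rho^{-1/4}.
\]
One obtains $c\in I$ and
\begin{equation}\label{eq:decomp}
\frac1{c+g}=\frac1c+h+\sum_Qg_Q,
\end{equation}
where $h$ is the sum of the principal parts outside the squares, and $g_Q$ is an $(a_Q,\rho',M')$-cluster with $M'=150J\rho'/c_0$. The summands have disjoint sets of poles, so
\begin{equation}\label{eq:degrees}
\deg h+\sum_Q\deg g_Q=m.
\end{equation}

\textit{Realization of the terms $g_Q$.} Since $d_a(a_Q)\le2R$,
\[
|a_Q|+(\rho')^{1/5}\le|a|+2\rho^{19/20}+\rho^{21/100}\le|a|+\rho^{1/5}\le r_*.
\]
Moreover, $\deg g_Q\le m$ and $\rho'=\rho_{(1)}$. By induction, $2M'(\rho')^{-1/2}+g_Q$ is realizable with cells of total degree $\deg g_Q$ and resistors. The sum of the constants added in this way is at most
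\begin{equation}\label{eq:cost1}
300J^2(\rho')^{1/2}/c_0\le300\rho^{1/40}/c_0.
\end{equation}

\textit{Realization of $h$.} By Lemma~\ref{lem:outer}, $\deg h\le20$. Suppose that $d_a(u)\ge2\rho^{1/2}$. Then, $|g(u)|\le c_0/2$. Since $2R\le\rho^{1/2}$, one also has $d_{a_Q}(u)\ge d_a(u)/2\ge\rho'$. Therefore,
\[
\left|\frac1{c+g}-\frac1c\right|\le\frac{2M}{c_0^2d_a}=\frac{2\rho^{1/2}}{c_0d_a},\qquad
\sum_Q|g_Q|\le\frac{2JM'}{d_a}\le\frac{300\rho^{11/20}}{c_0d_a}\le\frac{\rho^{1/2}}{c_0d_a}.
\]
Thus, $h$ is an $(a,2\rho^{1/2},3\rho^{1/2}/c_0)$-cluster. Since $160\sqrt2\pi K\rho^{1/4}\le1$ and $\sqrt2\rho^{1/4}\le\rho^{1/5}$, Lemma~\ref{lem:low} realizes $h$ plus the constant
\begin{equation}\label{eq:cost2}
3\sqrt2\rho^{1/4}/c_0.
\end{equation}

\textit{Connection.} The sum of \eqref{eq:cost1} and \eqref{eq:cost2} is at most $1/(2c_0)\le1/c$. Hence, \eqref{eq:decomp} is realized by the above networks in series with at most one resistor. The dual network, in series with the resistance $2c_0-c$, realizes $2c_0+g$. By \eqref{eq:degrees}, its cells have total degree $m$. This completes the induction.

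\textit{Number of resistors.} The recursion forms a tree, in which the children of $g$ are the nonzero $g_Q$. Each vertex contributes at most four resistors outside the cells, including those for $h$. Let $N_d$ be the number of vertices at depth $d$. These vertices have radius $\rho_{(d)}$ and at most $\rho_{(d)}^{-1/4}$ children each. Since $\sum_{i\ge0}(20/21)^i=21$,
\[
N_{d+1}\le\prod_{i=0}^d\rho_{(i)}^{-1/4}\le\rho_{(d)}^{-21/4}.
\]
On the other hand, the degrees at depth $d$ sum to at most $m$, and a vertex with children has degree greater than $\rho_{(d)}^{-1/2}/(8\pi K)$. Therefore,
\[
N_{d+1}\le8\pi Km\rho_{(d)}^{1/4}.
\]
The geometric mean of these two bounds, with weights $1/25$ and $24/25$, gives $N_{d+1}\le(8\pi Km)^{24/25}\rho_{(d)}^{3/100}$. The series $\sum_d\rho_{(d)}^{3/100}$ is bounded uniformly for $\rho\le\rho_0$, and the lemma follows.
\end{proof}

\section{Complete Proofs of Theorems~\ref{th:exact} and \ref{th:bounded}}\label{sec:proof12}

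In the remainder of the paper, $Z\in\mathcal P_r$ has degree $n$ and is scaled to equal $1$ at $u=\infty$.

\begin{proof}[Proof of Theorem~\ref{th:exact}]
By \eqref{eq:schwarz}, $Z-1$ is a $(0,2r,4r)$-cluster when $r<1/2$. Take $r_*=1/4$, and choose $\delta_0$ so that $\delta\ge\delta_0$ implies
\[
2r\le\rho_0,\qquad(2r)^{1/5}\le1/4,\qquad4\sqrt{2r}\le1.
\]
Lemma~\ref{lem:core} realizes $4\sqrt{2r}+Z-1$, and a series resistor gives $Z$. Every pole term used has $|\lambda|\le1/4$ and hence has admissible data. By Lemma~\ref{lem:cell}, the cells are series-parallel, and together they contain $n$ reactive elements and at most $n$ resistors.
\end{proof}

For general $r$, fix equally spaced numbers $r<r_1<r_2<r_3<1$, and let $2\mu=(r_1-r)/(r_1+r)$. For $c\in[-\mu,0]$ and $|u|\ge r_1$, \eqref{eq:schwarz} gives $\Re Z\ge2\mu$, $\Re(c+Z)\ge\mu$, and $|c+Z|\le1/(2\mu)$. Therefore, $Y=1/(c+Z)$ has all its $n$ poles in $|u|<r_1$, and
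\begin{equation}\label{eq:margin}
\Re Y\ge4\mu^3\qquad(|u|\ge r_1).
\end{equation}
Since $Z=1/Y+|c|$, it suffices to realize $Y$ for one such $c$, at the cost of one more resistor.

\begin{proof}[Proof of Theorem~\ref{th:bounded}]
Take $r_*=r_2$, and fix $\rho\le\rho_0$, depending only on $r$, with $r_1+\rho+\rho^{1/5}\le r_2$. Apply Lemma~\ref{lem:split} to $Z$ with $E=\{|u|\le r_1\}$ and $I=[-\mu,0]$. Then, $Y=Y(\infty)+\sum_Qg_Q$, where $J$ and $\Lambda$ are bounded in terms of $r$. Choose $N$, also depending only on $r$, such that $3J2^{-N}\Lambda<4\mu^3$.

Let $\tilde g_Q$ be obtained from $g_Q$ by deleting the terms with $k<N$ in \eqref{eq:laurent}. It is an $(a_Q,\rho,2^{-N}\Lambda\rho)$-cluster with $|a_Q|\le r_1+\rho$, and
\[
\sum_Q\deg\tilde g_Q\le n+JN.
\]
With $\kappa=2^{1-N}\Lambda\rho^{1/2}$, Lemma~\ref{lem:core} realizes each $\kappa+\tilde g_Q$. A cell has at most $3/2$ resistors per reactive element. Together, these networks therefore contain at most $n+JN$ reactive elements and $3n/2+O(n^{24/25})$ resistors.

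The remainder
\[
Y_0=Y-\sum_Q(\kappa+\tilde g_Q)
\]
is a constant plus the deleted terms, so $\deg Y_0\le JN$. It is analytic in $|u|\ge1$, where $|\kappa+\tilde g_Q|\le3\cdot2^{-N}\Lambda$. By \eqref{eq:margin}, it is positive real. The Bott--Duffin theorem realizes it with a number of elements bounded in terms of $r$. The series connection of all these networks realizes $Y$.
\end{proof}

\section{Complete Proof of Theorem~\ref{th:sp}}\label{sec:proof3}

To avoid bridges, the poles will be divided into boundedly many groups. Each group is supplied with $O(\log n)$ auxiliary poles, chosen so that taking the reciprocal makes its residues both small and admissible. Two lemmas are needed.

\begin{lemma}\label{lem:linear}
Any function in $\mathcal P_r$ of degree $m$ has a series-parallel realization with at most $C(m+1)$ elements, where $C$ depends only on $r$.
\end{lemma}
\begin{proof}
A constant needs one resistor. Otherwise, apply Theorem~\ref{th:bounded}, and replace each bridge by a Bott--Duffin realization of its impedance, whose degree is at most two.
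\end{proof}

\begin{lemma}\label{lem:rotate}
For each $r_1<1$, there are $\eta>0$ and real polynomials $P_1,\ldots,P_J$ of degree at most one with the following property. For any $|\lambda|\le r_1$ and $b\ne0$, there is an index $k$ such that $|P_k(\lambda)|\ge\eta$ and the pair
\[
\left(\lambda',\,-\frac{(1+e)b}{P_k(\lambda)^2}\right)
\]
is admissible for all complex $\lambda'$ and $e$ with $|\lambda'-\lambda|\le\eta$ and $|e|\le\eta$.
\end{lemma}
\begin{proof}
By real scaling, assume that $|b|=1$. For each $(\lambda,b)$, there is a real polynomial $P$ of degree at most one such that $P(\lambda)\ne0$ and $(\lambda,-b/P(\lambda)^2)$ is admissible. Indeed, for real $\lambda$ one takes $P=1$. For nonreal $\lambda$, $P(\lambda)$ can be any complex number, so it can be chosen to make $\nu$ real. Since admissibility is an open condition, the same $P$ and some $\eta>0$ serve for a neighborhood of $(\lambda,b)$. Finitely many such neighborhoods cover the compact set $|\lambda|\le r_1$, $|b|=1$.
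\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sp}]
All implied constants depend only on $r$. By the Bott--Duffin theorem, one may assume that $n$ is sufficiently large in terms of $r$.

\textit{Separation of the poles.} Let $t=\mu/(4n)$. As a map of the Riemann sphere, $Z$ has at most $2n-2$ critical values. Since $2t(2n-2)<\mu$, there is $c\in[-\mu,0]$ such that the open disk with center $-c$ and radius $t$ contains none of them. On this disk, $Z$ has $n$ univalent inverse branches with disjoint images. The images lie in $|u|<r_1$, because the real part on the disk is less than $2\mu$. Thus,
\[
Y=\frac1{c+Z}=Y(\infty)+\sum_{i=1}^n\frac{b_i}{u-\lambda_i},
\]
where $\lambda_i$ and $b_i$ are the value and the derivative of the $i$th branch at $-c$. By the Koebe one-quarter theorem, the disks
\[
D_i=\{u:|u-\lambda_i|<t|b_i|/4\}
\]
are pairwise disjoint and lie in $|u|<r_1$. Consequently,
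\begin{equation}\label{eq:koebe}
|b_i|\le\frac4t=O(n),\qquad
\left|\frac{b_{i'}}{u-\lambda_{i'}}\right|\le\frac4t=O(n)\quad(u\in D_i,\ i'\ne i).
\end{equation}
Divide the indices into sets $S_1,\ldots,S_J$ so that $P_k$ serves for $(\lambda_i,b_i)$ in Lemma~\ref{lem:rotate} whenever $i\in S_k$. By symmetry, conjugate poles can be placed in the same set.

\textit{Auxiliary poles.} Define
\[
\chi(u)=\frac1{1-(u/r_2)^N},
\]
where $N\ge2$ is an integer of size $O(\log n)$ such that
\begin{equation}\label{eq:chi}
|\chi-1|\le n^{-5}\quad(|u|\le r_1),\qquad |u\chi|\le n^{-5}\quad(|u|\ge r_3).
\end{equation}
Let $\varepsilon=\mu^3/J$ and
\[
G_k(u)=\chi(u)\left(n^4P_k(u)+\sum_{i\in S_k}\frac{b_i}{\chi(\lambda_i)(u-\lambda_i)}\right).
\]
This real-rational function has degree at most $\#S_k+N$, and it has the same principal part as $Y$ at each $\lambda_i$ with $i\in S_k$. By \eqref{eq:koebe} and \eqref{eq:chi}, $G_k=O(1/n)$ in $|u|\ge r_3$. Write
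\begin{equation}\label{eq:final}
Y=Y_0+\sum_{k=1}^J\frac1{W_k},\qquad W_k=\frac1{\varepsilon+G_k}.
\end{equation}
The poles of $Y_0$ are simple and are among those of $\chi$, so $\deg Y_0\le N$. By \eqref{eq:margin}, $\Re Y_0\ge3\mu^3-O(1/n)>0$ in $|u|\ge r_3$. Hence, $Y_0\in\mathcal P_{r_3}$.

\textit{Poles of $W_k$.} Fix $i\in S_k$, and put $u=\lambda_i+n^{-4}b_iv$ with $|v|\le2/\eta$. For large $n$, one has $u\in D_i$ and $u-\lambda_i=O(n^{-3})$. The function $\Psi(v)=n^{-4}v(\varepsilon+G_k(u))$ is analytic on this disk, and
\begin{align*}
\Psi(v)&=\frac{\chi(u)}{\chi(\lambda_i)}+\chi(u)P_k(u)v
+n^{-4}v\Biggl(\varepsilon+\sum_{i'\in S_k\setminus\{i\}}\frac{\chi(u)\,b_{i'}}{\chi(\lambda_{i'})(u-\lambda_{i'})}\Biggr)\\
&=1+P_k(\lambda_i)v+O(n^{-2}),
\end{align*}
by \eqref{eq:koebe} and \eqref{eq:chi}. On the boundary of the disk, $|1+P_k(\lambda_i)v|\ge1$. By Rouch\'e's theorem and Cauchy's estimate, $\Psi$ has exactly one zero $v_0$ in the disk, and
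\[
v_0=-\frac1{P_k(\lambda_i)}+O(n^{-2}),\qquad\Psi'(v_0)=P_k(\lambda_i)+O(n^{-2}).
\]
Therefore, $W_k=n^{-4}v/\Psi(v)$ has a simple pole $\lambda_i'=\lambda_i+O(n^{-3})$ in $D_i$, whose residue with respect to $u$ is
\[
b_i'=-\frac{n^{-8}b_i}{P_k(\lambda_i)^2}\bigl(1+O(n^{-2})\bigr)=O(n^{-7}).
\]
These poles are distinct because the $D_i$ are disjoint. Their set is invariant under conjugation by the uniqueness of $v_0$. By Lemma~\ref{lem:rotate}, each $(\lambda_i',b_i')$ is admissible for large $n$.

\textit{Realization.} By Lemma~\ref{lem:cell} with $r_*=r_1$, the corresponding pole terms have series-parallel cells, which together contain $\#S_k$ reactive elements and at most $\#S_k$ resistors. The sum of the impedances of these cells is $O(n^{-6})$ in $|u|\ge r_3$. Subtracting it from $W_k$ removes $\#S_k$ poles and leaves a function $W_{k,0}$ of degree at most $N$. In $|u|\ge r_3$, this function is analytic and equals $1/\varepsilon+O(1/n)$. Hence, $W_{k,0}\in\mathcal P_{r_3}$.

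By Lemma~\ref{lem:linear}, the $J+1$ functions $Y_0,W_{1,0},\ldots,W_{J,0}$ have series-parallel realizations with $O(\log n)$ elements altogether. Each $W_k$ is realized by its cells in series with the network for $W_{k,0}$. By duality and \eqref{eq:final}, one obtains a series-parallel realization of $Y$, and then of $Z$. Since $\sum_k\#S_k=n$, it contains at most $n+O(\log n)$ reactive elements and at most $n+O(\log n)$ resistors.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bru31} O.~Brune, ``Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency,'' \emph{J. Math. Phys.}, vol.~10, pp.~191--236, 1931.

\bibitem{BD49} R.~Bott and R.~J.~Duffin, ``Impedance synthesis without use of transformers,'' \emph{J. Appl. Phys.}, vol.~20, p.~816, 1949.

\bibitem{Smi02} M.~C.~Smith, ``Synthesis of mechanical networks: The inerter,'' \emph{IEEE Trans. Autom. Control}, vol.~47, pp.~1648--1662, 2002.

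\bibitem{JS11} J.~Z.~Jiang and M.~C.~Smith, ``Regular positive-real functions and five-element network synthesis for electrical and mechanical networks,'' \emph{IEEE Trans. Autom. Control}, vol.~56, pp.~1275--1290, 2011.

\bibitem{JS12} J.~Z.~Jiang and M.~C.~Smith, ``On the theorem of Reichert,'' \emph{Syst. Control Lett.}, vol.~61, pp.~1124--1131, 2012.

\bibitem{Hug20} T.~H.~Hughes, ``Minimal series-parallel network realizations of bicubic impedances,'' \emph{IEEE Trans. Autom. Control}, vol.~65, 2020; arXiv:1804.01493.

\bibitem{HS14} T.~H.~Hughes and M.~C.~Smith, ``On the minimality and uniqueness of the Bott--Duffin realization procedure,'' \emph{IEEE Trans. Autom. Control}, vol.~59, pp.~1858--1873, 2014.

\bibitem{Hug17} T.~H.~Hughes, ``Why RLC realizations of certain impedances need many more energy storage elements than expected,'' \emph{IEEE Trans. Autom. Control}, vol.~62, pp.~4333--4346, 2017.

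\bibitem{WCLC18} K.~Wang, M.~Z.~Q.~Chen, C.~Li, and G.~Chen, ``Passive controller realization of a biquadratic impedance with double poles and zeros as a seven-element series-parallel network for effective mechanical control,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.

\bibitem{WCLC18s} K.~Wang, M.~Z.~Q.~Chen, C.~Li, and G.~Chen, supplementary material to \cite{WCLC18}, arXiv:1810.06592, 2018.

\bibitem{WC21} K.~Wang and M.~Z.~Q.~Chen, ``On realizability of specific biquadratic impedances as three-reactive seven-element series-parallel networks for inerter-based mechanical control,'' \emph{IEEE Trans. Autom. Control}, vol.~66, pp.~340--345, 2021.

\bibitem{Gui57} E.~A.~Guillemin, \emph{Synthesis of Passive Networks}. Wiley, 1957.

\bibitem{Dar39} S.~Darlington, ``Synthesis of reactance 4-poles which produce prescribed insertion loss characteristics,'' \emph{J. Math. Phys.}, vol.~18, pp.~257--353, 1939.

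\bibitem{Vit67} A.~G.~Vitushkin, ``The analytic capacity of sets in problems of approximation theory,'' \emph{Russian Math. Surveys}, vol.~22, no.~6, pp.~139--200, 1967.

\bibitem{GR87} L.~Greengard and V.~Rokhlin, ``A fast algorithm for particle simulations,'' \emph{J. Comput. Phys.}, vol.~73, pp.~325--348, 1987.

\bibitem{Loo46} L.~H.~Loomis, ``A note on the Hilbert transform,'' \emph{Bull. Amer. Math. Soc.}, vol.~52, pp.~1082--1086, 1946.

\bibitem{WT94} E.~Wegert and L.~N.~Trefethen, ``From the Buffon needle problem to the Kreiss matrix theorem,'' \emph{Amer. Math. Monthly}, vol.~101, pp.~132--139, 1994.

\bibitem{AV73} B.~D.~O.~Anderson and S.~Vongpanitlerd, \emph{Network Analysis and Synthesis: A Modern Systems Theory Approach}. Prentice-Hall, 1973.

\bibitem{HMS19} T.~H.~Hughes, A.~Morelli, and M.~C.~Smith, ``On a concept of genericity for RLC networks,'' \emph{Syst. Control Lett.}, vol.~134, 2019.

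\end{thebibliography}

\end{document}
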